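\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tree}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ef}{\mathbb{E}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{On the necessity of symmetry for concentration of the likelihood of a transition rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate of evolution of a discrete trait is usually estimated from one observation of the trait at the $n$ leaves of a phylogeny.
For the $2$-state symmetric model, Ho, Dinh, Matsen and Suchard proved that the log-likelihood ratio has sub-quadratic variance on trees that meet their regularity conditions.
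We determine exactly which finite-state models share this property.
We consider a known irreducible rate matrix $Q$, scaled by an unknown rate in a compact interval, with a stationary root.
If the automorphisms of $Q$ act transitively on the states, the variance is $\mc{O}(n)$ on every phylogeny.
For every other $Q$, and every false rate close enough to the true one, the variance has order $n^2$ on some ultrametric phylogenies that meet the conditions.
For these models we also construct such phylogenies on which the maximum likelihood estimator is $\sqrt n$-consistent but not asymptotically normal, and, when $Q$ is reversible, on which treating disjoint clades as independent is inconsistent.
The main tool is a rigidity theorem: the Fisher information about the rate given the root state, as a function of the tree, determines $Q$ and the root state up to relabeling.
\end{abstract}

\section{Introduction}

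The classical analysis of the \emph{maximum likelihood estimator} (MLE) starts from a law of large numbers: the log-likelihood per observation is close to its expectation.
In comparative biology this cannot be taken for granted, because a trait evolves only once and all species inherit it from one ancestor.
\citet{ho2020} established such a law for a binary trait under the $2$-state symmetric model.
They bounded the variance of the log-likelihood ratio by $\mc{O}(n^\alpha)$, where $n$ is the number of species and, in the most favorable case, $\alpha$ is any number above $\log 2/\log(3/2)\approx1.71$.
From this bound they deduced that the MLE of the transition rate is consistent.

Many traits call for other models.
A structure may be lost more readily than it is gained \citep{pagel1994}, a character may have several unordered states \citep{lewis2001}, or its states may be ordered.
Here we ask how far the variance bound can be improved and extended.
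The answer is a dichotomy.
Call a rate matrix \emph{transitive} if any state can be mapped to any other by a relabeling that preserves all rates.
For transitive matrices the best exponent is $\alpha=1$, and no condition on the phylogeny is needed.
For every other irreducible matrix the best exponent is the trivial one, $\alpha=2$, even on ultrametric trees that satisfy the conditions of \citet{ho2020}.

It is well known that the state of the root can have a lasting effect on the leaves \citep{kesten1966,evans2000,fan2018}, and that this limits concentration of measure on trees \citep{shriver2019}.
In the other direction, \citet{mossel2012,mossel2013} obtain concentration of statistics built from pairs of leaves of a large phylogeny.
\citet{weibel2024} proves that the MLE is asymptotically normal for hidden Markov models on the complete binary tree, with an observation at each node and fast enough mixing.
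For continuous traits, \citet{ane2017} find a phase transition in the convergence rate of the MLE.
These papers do not decide which models have a concentrated likelihood.
When the states have unequal exit rates, a single short edge already carries an amount of information that depends on the root, and a counterexample is easy to anticipate.
The difficulty is to rule out all exceptions.
We will see that some non-transitive matrices on $K$ states behave like transitive ones on every phylogeny with at most $K/2000$ leaves.

We overcome this by proving that one number per tree, the Fisher information about the rate given the root state, determines the model.
This differs from identifiability results such as that of \citet{chang1996}, which start from the joint distribution of the leaves.
It is closer to the theorem of \citet{lovasz1967} that homomorphism counts determine a graph, although homomorphism counts from trees alone do not \citep{dvorak2010}.

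Section \ref{sec:model} introduces the model.
Section \ref{sec:main} states and proves the dichotomy and the rigidity theorem.
Section \ref{sec:app} treats trees with bounded edges, the distribution of the MLE, estimation from independent clades, and small trees.
Section \ref{sec:practice} specializes the results to familiar models.

\section{Properties of the $K$-state model}
\label{sec:model}

Let $Q=(q(a,b))$ be a known irreducible rate matrix on a set $S$ of $K\ge2$ states.
Let $\pi$ be its stationary distribution and $\Pm_t=e^{tQ}$.
A \emph{transition} is a pair $(a,x)$ of distinct states with $q(a,x)>0$.
We write $(Q,a)\cong(Q',a')$ if some bijection between the state spaces preserves all rates and maps $a$ to $a'$.
Thus $Q$ is transitive when $(Q,a)\cong(Q,b)$ for all $a,b\in S$.

A \emph{tree} is a finite rooted tree with at least one edge, positive edge lengths $t_e$, and arbitrary degrees.
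A \emph{phylogeny} is a tree whose internal nodes have exactly two children.
It is \emph{ultrametric} if all leaves are equally far from the root.
The root state $\rho$ has distribution $\pi$, and the trait passes along each edge $e$ according to $\Pm_{\mu t_e}$, independently on different edges.
The rate $\mu$ belongs to $[\ul\mu,\ol\mu]$, and its true value satisfies $0<\ul\mu<\mu^*<\ol\mu$.
After rescaling $Q$, we may and do take $\mu^*=1$.

Let $\Y$ be the vector of states at the $n$ leaves of a tree $\tree$.
For a pattern $y\in S^n$, set
\[
L_{y,\mu}(a)=\Pf_\mu(\Y=y\mid\rho=a),\qquad P_{\tree,\mu}(y)=\sum_a\pi(a)L_{y,\mu}(a),
\]
and abbreviate $L_y=L_{y,1}$.
All these numbers are positive.
The log-likelihood and the log-likelihood ratio are
\[
\ell_{\tree,\mu}=\log P_{\tree,\mu}(\Y),\qquad R_{\tree,\mu}=\ell_{\tree,1}-\ell_{\tree,\mu},
\]
and the MLE $\hat\mu$ is any maximizer of $\ell_{\tree,\mu}$ over $[\ul\mu,\ol\mu]$.
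Unless a rate is indicated, probabilities refer to the true rate.
We write $\Ef_a$ for expectation given $\rho=a$, and a dot for the derivative in $\mu$ at $\mu=1$.
The Fisher information and the mean score given the root are
\[
I_\tree(a)=I_\tree(Q,a)=\sum_y\frac{\dot L_y(a)^2}{L_y(a)},\qquad \beta_\tree(a)=\Ef_a[\dot\ell_\tree].
\]
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{lemma}[Regularity]
\label{lem:reg}
The following hold for all $\mu\in[\ul\mu,\ol\mu]$, with constants depending only on $Q,\ul\mu,\ol\mu$.
\begin{enumerate}
\item[(i)] $\Pm_{\mu t}(a,b)\ge c\min\{1,t\}^K$ for all $a,b$ and $t>0$.
\item[(ii)] On a tree with $m$ edges, $|\partial_\mu\log\Pf_\mu(F)|\le Cm$ for every nonempty set $F$ of assignments of states to the nodes.
\item[(iii)] On a tree with $m$ edges, $\Ef_\mu[(\partial_\mu\ell_{\tree,\mu})^2]\le Cm$.
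\end{enumerate}
\end{lemma}

The next lemma lets us work with arbitrary trees when we look for dependence on the root.

\begin{lemma}[Reduction to ultrametric phylogenies]
\label{lem:ultra}
If $I_\tree(a)\ne I_\tree(b)$ for some tree, then this holds for some ultrametric phylogeny.
The same is true of the statement $\beta_\tree(a)\ne0$.
\end{lemma}

Both lemmas are proved in Appendix \ref{sec:proof}.

\section{Concentration of the likelihood}
\label{sec:main}

We consider sequences of phylogenies with $n\to\infty$.
The two conditions of \citet{ho2020} can be written as follows.

\begin{assumption}
\label{as:length}
For some $\gamma\in[1,2)$, we have $\sum_e(1+\log^+(1/t_e))^2=\mc{O}(n^\gamma)$.
\end{assumption}

\begin{assumption}
\label{as:pairs}
The phylogeny contains at least $cn$ node-disjoint paths between leaves, with lengths in a fixed interval $[\ul d,\ol d]\subset(0,\infty)$.
\end{assumption}

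\begin{thm}[Dichotomy]
\label{thm:main}
Let $Q$ be irreducible.
\begin{enumerate}
\item[(a)] Suppose that $Q$ is transitive.
On every phylogeny, the random function $\mu\mapsto\ell_{\tree,\mu}$ is independent of $\rho$, and
\[
\var R_{\tree,\mu}\le Cn\qquad\text{for all }\mu\in[\ul\mu,\ol\mu],
\]
where $C$ depends only on $Q,\ul\mu,\ol\mu$.
\item[(b)] Suppose that $Q$ is not transitive.
There is $\delta>0$ such that, for each $\mu$ with $0<|\mu-\mu^*|<\delta$, some sequence of ultrametric phylogenies satisfies Assumption \ref{as:length} with $\gamma=1$, Assumption \ref{as:pairs}, and
\[
\var R_{\tree,\mu}\ge cn^2,\qquad \Pf\big(|R_{\tree,\mu}-\Ef R_{\tree,\mu}|\ge cn\big)\ge c.
\]
\end{enumerate}
\end{thm}

Both orders are optimal.
Lemma \ref{lem:reg} gives $|R_{\tree,\mu}|\le Cn$.
On the other hand, if $\mu\ne\mu^*$ and $n/2$ copies of a fixed cherry are joined by long enough edges, the variance is close to $n/2$ times the positive variance for one cherry.

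\begin{thm}[Rigidity]
\label{thm:rigid}
Let $Q,Q'$ be irreducible rate matrices, possibly of different sizes, with states $a,a'$.
Then $I_\tree(Q,a)=I_\tree(Q',a')$ for every tree $\tree$ if and only if $(Q,a)\cong(Q',a')$.
\end{thm}

The plan of the proofs is as follows.
Information is additive over independent traits, so we first split $Q$ into independent traits whose log-likelihood vectors span the whole space (Lemma \ref{lem:product}).
Such a trait is determined by the likelihood ratios $L_y(x)/L_y(a)$ across one transition, viewed as functions of the edge lengths (Lemmas \ref{lem:match} and \ref{lem:ramsey}).
These ratios can be read from the Fisher information: when an extra leaf is attached near the root, they appear as the poles of a rational function.
This proves Theorem \ref{thm:rigid}.
For a non-transitive model we thus obtain one tree whose information depends on the root, and a doubling construction amplifies this dependence.

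\subsection{Decomposition into independent traits}

Let $\mc G(Q)\subset\mathbb R^S$ consist of $0$ and the functions $\log L_y$, for all trees and patterns.
Gluing two trees at their roots shows that $\mc G(Q)$ is closed under addition.
Adding an edge above the root shows that it is closed under $f\mapsto\log(\Pm_te^f)$.
Let $V(Q)$ be its linear span.
This space contains $\log\Pm_t(\cdot,j)$ for all $t>0$ and $j\in S$, and hence, letting $t\to\infty$, the constants.
We call $Q$ \emph{full} if $V(Q)=\mathbb R^S$.

\begin{lemma}
\label{lem:affine}
Let $Q$ be a rate matrix on a finite set $S$, not necessarily irreducible.
Let $\mc G\subset\mathbb R^S$ contain $0$ and be closed under addition and under $f\mapsto\log(\Pm_te^f)$ for $t>0$.
Let $V$ be its span.
For every linear form $\xi$ on $V$, the function
\[
q_\xi(w)=\sum_{u:\ f(u)-f(w)=\xi(f)\ \forall f\in V}q(w,u)
\]
belongs to $V$.
\end{lemma}

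\begin{proof}
Only finitely many $q_\xi$ are nonzero.
For $f\in\mc G$, the space $V$ contains
\[
\frac{d}{dt}\Big|_{t=0}\log(\Pm_te^f)=e^{-f}Qe^f=\sum_\xi e^{\xi(f)}q_\xi .
\]
So if a linear form $\lambda$ on $\mathbb R^S$ vanishes on $V$, then $\sum_\xi\lambda(q_\xi)e^{\xi(f)}=0$ on $\mc G$.
The maps $f\mapsto e^{\xi(f)}$ are characters of the additive monoid $\mc G$, and they are distinct because $\mc G$ spans $V$.
Distinct characters are linearly independent by Dedekind's lemma.
Hence $\lambda(q_\xi)=0$ for every $\xi$ and every such $\lambda$.
\end{proof}

The \emph{product} of rate matrices $Q_1,\dots,Q_d$ is the rate matrix of $d$ independent chains run together.

\begin{lemma}
\label{lem:product}
Every irreducible rate matrix is isomorphic to a product of full irreducible rate matrices.
\end{lemma}

Lemma \ref{lem:affine} says that the chain, embedded in the dual of $V(Q)$, is an affine process.
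The indicators in Step 1 below are the jump counters of \citet{kruhner2018}, and that step follows the argument of their Lemma 4.2 and Proposition 4.5.

\begin{proof}
Write $V=V(Q)$ and identify a state $w$ with the form $f\mapsto f(w)$ on $V$.
For small $t$, the function $\log\Pm_t(\cdot,w)\in V$ has a strict maximum at $w$.
Therefore different states give different forms, and
\begin{equation}
\label{eq:mid}
\text{no state is the midpoint of two other states.}
\end{equation}
Call $\xi$ a \emph{move} if $\xi=u-w$ for some transition $(w,u)$.
Then $q_\xi(w)$ is the rate from $w$ to $w+\xi$, and is zero if $w+\xi\notin S$.
Let $A_\xi=\{w:q_\xi(w)>0\}$ be the nonempty set where $\xi$ is available.

\emph{Step 1: particles.}
If $w\in A_\xi$, then $w+\xi\notin A_\xi$ by \eqref{eq:mid}.
Since $q_\xi\in V$, this gives $q_\xi(w)=-\xi(q_\xi)$, a number $c_\xi$ that does not depend on $w\in A_\xi$.
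Thus
\[
q_\xi=c_\xi1_{A_\xi},\qquad 1_{A_\xi}\in V,\qquad \xi(1_{A_\xi})=-1.
\]
Call the distinct sets $A_\xi$ \emph{sites}, and represent a state $w$ by placing one particle on each site that contains $w$.
A move $\xi$ changes the occupation of a site $A$ by $\xi(1_A)\in\{-1,0,1\}$, whatever the current state.

The only site that $\xi$ empties is $A_\xi$.
Indeed, suppose that $\xi(1_{A_\zeta})=-1$, so that $A_\xi\subseteq A_\zeta$.
At $w\in A_\xi$ the move $\zeta$ is available, and $w+\zeta$ lies outside $A_\zeta$ and hence outside $A_\xi$.
So $\zeta(1_{A_\xi})=-1$, which gives $A_\zeta\subseteq A_\xi$.
In summary, $\xi$ is available exactly when $A_\xi$ is occupied, and it replaces the particle there by one particle on each site of a fixed set $O_\xi$.

\emph{Step 2: particles are conserved.}
Apply the same replacement rules to arbitrary finite collections of particles, allowing several on a site.
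Moves that can be performed from a collection can also be performed from any larger one.
From the representation of a state, we reach only representations of states.
Let $M(A)$ be the largest number of particles reachable from one particle on $A$.
Since some state occupies $A$, the number $M(A)$ lies between $1$ and the number of sites.
Also $M(A_\xi)\ge\sum_{A\in O_\xi}M(A)$.
Hence $\sum_{A\ni w}M(A)$ never increases along a transition, and by irreducibility it is constant.
This forces $O_\xi\ne\emptyset$.
The number of particles then never decreases, so it is constant too, and $|O_\xi|=1$.

\emph{Step 3: the factors.}
Each move is now an arrow from one site to another.
Every transition lies on a closed walk in $S$, and the arrows used by this walk enter and leave each site equally often.
So every arrow lies on a directed cycle, and the components $S_1,\dots,S_d$ of the graph of arrows are strongly connected.
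Each component has at least two sites and holds a constant positive number of particles.
That number is one, since otherwise one particle could be walked onto another.

The resulting map $S\to S_1\times\dots\times S_d$ is onto, because each particle can be moved anywhere in its component.
It is also one-to-one.
If $w\ne w'$ had the same image, the moves leading from $w$ to $w'$ could be repeated from $w'$, giving $2w'-w\in S$ and contradicting \eqref{eq:mid}.
In particular, different moves give different arrows.
Thus $Q$ is the product of the irreducible matrices $Q_k$ on $S_k$ in which the arrow of $\xi$ has rate $c_\xi$.

Finally, likelihoods factor over a product, so every element of $V$ has the form $\sum_kf_k(w_k)$ with $f_k\in V(Q_k)$.
For $A\in S_k$, the function $1_A\in V$ is the indicator of $\{w_k=A\}$.
Fixing the other coordinates shows that this indicator belongs to $V(Q_k)$.
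Hence $Q_k$ is full.
\end{proof}

\subsection{Recovering the model from likelihood ratios}

In this subsection $Q$ and $Q'$ are full and irreducible, $|S'|\le|S|=K$, and $(a,x)$ and $(a',x')$ are transitions of $Q$ and $Q'$.
Primes indicate quantities computed from $Q'$.

\begin{lemma}
\label{lem:match}
Suppose that a map $\sigma:S\to S'$, applied leaf by leaf, satisfies
\begin{equation}
\label{eq:match}
\frac{L_y(x)}{L_y(a)}=\frac{L'_{\sigma y}(x')}{L'_{\sigma y}(a')}
\end{equation}
for all trees and all patterns $y$.
Then $(Q,a)\cong(Q',a')$.
\end{lemma}

\begin{proof}
We first show that $\sigma$ is injective.
Suppose that $\sigma j=\sigma k$ with $j\ne k$, and define the linear polynomials $\lambda_{uv}(z)=\sum_w\Pm_1(u,w)\Pm_1(w,v)z_w$.
Given a tree and a pattern $y$, attach a leaf in state $v$ to the root by an edge of length $1$, and add an edge of length $1$ above the root.
The likelihood given the new root state $u$ is $\lambda_{uv}(L_y)$.
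Applying \eqref{eq:match} with $v=j$ and $v=k$ gives
\[
\lambda_{xj}(z)\lambda_{ak}(z)=\lambda_{xk}(z)\lambda_{aj}(z)
\]
for $z=e^f$ and $f\in\mc G(Q)$; the case $f=0$ comes from a tree with one leaf.
Because $Q$ is full, distinct monomials in $z$ are distinct characters of $\mc G(Q)$, so this is an identity of polynomials.
By unique factorization, $\lambda_{xj}$ is proportional to $\lambda_{xk}$ or to $\lambda_{aj}$.
Then two columns or two rows of $\Pm_1$ are proportional, which is impossible since $\Pm_1$ is invertible.
So $\sigma$ is injective, and it is bijective because $|S'|\le|S|$.

On the disjoint union $S\sqcup S'$, consider $0$ and the functions equal to $\log L_y$ on $S$ and to $\log L'_{\sigma y}$ on $S'$.
Lemma \ref{lem:affine} applies to this set and the block-diagonal rate matrix with blocks $Q,Q'$.
Let $W$ be the span.
By fullness, the restrictions of $W$ to $S$ and to $S'$ are $\mathbb R^S$ and $\mathbb R^{S'}$.
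Say that a transition $(w,u)$ of $Q$ \emph{matches} a transition $(w',u')$ of $Q'$ if
\begin{equation}
\label{eq:edge}
f(u)-f(w)=f(u')-f(w')\qquad\text{for all }f\in W.
\end{equation}
Different transitions of one matrix define different nonzero forms on $W$, so each transition has at most one match.
By \eqref{eq:match}, $(a,x)$ matches $(a',x')$.

Suppose that $(w,u)$ matches $(w',u')$.
Let $v$ be one of $w,u$, and let $v'$ be the corresponding one of $w',u'$.
Let $(v,z)$ be any transition of $Q$, with form $\xi(f)=f(z)-f(v)$.
On $S$, the function $q_\xi\in W$ equals $q(v,z)1_{\{v\}}$.
On $S'$, it equals $q'(v'',z'')1_{\{v''\}}$ if $(v,z)$ has a match $(v'',z'')$, and it vanishes otherwise.
Take $f=q_\xi$ in \eqref{eq:edge}.
The left side is $q(v,z)$ if $v=u$ and $-q(v,z)$ if $v=w$.
It follows that the match exists, starts at $v'$, and has the same rate.

By irreducibility, every transition of $Q$ has a match of the same rate.
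Moreover, the matches of all transitions into or out of a state $v$ end or start, respectively, at one state $\tau(v)$, and $\tau(a)=a'$.
Exchanging the roles of $Q$ and $Q'$ gives the inverse of $\tau$.
Hence $\tau$ is the required isomorphism.
\end{proof}

The Fisher information will match patterns only as a whole.
A standard Ramsey argument turns such a matching into one that acts leaf by leaf.
A \emph{shape} is a tree without its edge lengths.

\begin{lemma}
\label{lem:ramsey}
Fix $(Q,a,x)$ and a finite family $\mc F$ of triples $(Q',a',x')$ as above.
Suppose that for every shape, and every pattern $y$ in which all states of $S$ occur, there are a member of $\mc F$ and a pattern $y'$ such that
\[
L_y(x)/L_y(a)=L'_{y'}(x')/L'_{y'}(a')\qquad\text{for all edge lengths}.
\]
Then $(Q,a)\cong(Q',a')$ for some member of $\mc F$.
\end{lemma}

\begin{proof}
If the tips of a complete binary tree of depth $kd$ are colored with $k$ colors, then some $2^d$ tips of one color span a subdivision of the complete binary tree of depth $d$.
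This follows by induction on $k$.
If every subtree rooted at depth $d$ has a tip of the last color, choose one such tip from each.
Otherwise one of these subtrees uses at most $k-1$ colors.

Take $k=K^K$ and attach $K$ new leaves to each tip, one in each state of $S$.
The hypothesis provides a member of $\mc F$ and a pattern $y'$.
The pattern $y'$ colors each tip with a map $S\to S'$.
Choose $2^d$ tips as above, with common color $\sigma$.

The identity between the ratios survives two limits.
Sending an internal length to $0$ contracts that edge.
Sending a pendant length to $\infty$ deletes that leaf, since its factor tends to a stationary probability, which cancels from the ratio.
Under each chosen tip we may keep a leaf in any state $j$, and its state in $y'$ is $\sigma j$.
When $d$ is large enough, any given tree and pattern can be obtained by such deletions and contractions, and so satisfy \eqref{eq:match}.
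One pair consisting of a member of $\mc F$ and a map $\sigma$ occurs for infinitely many $d$.
Lemma \ref{lem:match} applies to this pair.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

Isomorphic pairs clearly have the same information.
For the converse, fix a shape, and for a transition $(a,x)$ and a pattern $y$ write
\[
r_{x,y}=L_y(x)/L_y(a).
\]
This is a positive real analytic function of the edge lengths, and $\dot r_{x,y}=\sum_et_e\,\partial r_{x,y}/\partial t_e$.
We note that
\begin{equation}
\label{eq:nondeg}
\dot r_{x,y}\not\equiv0\quad\text{if the state $a$ occurs in $y$.}
\end{equation}
Otherwise $r_{x,y}$ would be unchanged when all lengths are multiplied by a common factor, and letting this factor tend to $\infty$ would give $r_{x,y}\equiv1$.
But deleting all leaves except one in state $a$ leaves the ratio $\Pm_t(x,a)/\Pm_t(a,a)$, which tends to $0$ with $t$.

\paragraph{Adding a leaf near the root}
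Given $\tree$, $\epsilon>0$ and $s\in(0,1)$, attach an extra leaf to the root of $\tree$ by an edge of length $\epsilon(1-s)$, and add an edge of length $\epsilon s$ above that root.
Call the new tree $\tree_{\epsilon,s}$.
Given the new root state $a$, the probability of state $x$ at the extra leaf and pattern $y$ elsewhere is
\[
\sum_w\Pm_{\mu\epsilon s}(a,w)\,\Pm_{\mu\epsilon(1-s)}(w,x)\,L_{y,\mu}(w).
\]
This is analytic in $(\epsilon,\mu)$, so its expansion in $\epsilon$ can be differentiated in $\mu$.
There are three cases.
For $x=a$ it is $(1+\mu\epsilon q(a,a))L_{y,\mu}(a)+\mc O(\epsilon^2)$, which does not depend on $s$ to first order.
For $x\ne a$ with $q(a,x)=0$ it is $\mc O(\epsilon^2)$, and by Lemma \ref{lem:reg}(ii) so is its contribution to the information.
For a transition $(a,x)$ it is
\[
\mu\epsilon\, q(a,x)\Lambda+\mc O(\epsilon^2),\qquad \Lambda=(1-s)L_{y,\mu}(a)+sL_{y,\mu}(x),
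\]
and it contributes $\epsilon q(a,x)(\Lambda+2\dot\Lambda+\dot\Lambda^2/\Lambda)+\mc O(\epsilon^2)$.
With $r=r_{x,y}$, direct calculation gives
\[
\frac{\dot\Lambda^2}{\Lambda}=(1-s)\frac{\dot L_y(a)^2}{L_y(a)}+s\frac{\dot L_y(x)^2}{L_y(x)}-s(1-s)\frac{L_y(a)\,\dot r^2/r}{1-s+sr}.
\]
Therefore
\begin{equation}
\label{eq:expand}
I_{\tree_{\epsilon,s}}(Q,a)=I_\tree(Q,a)+\epsilon\Big[h(s)-s(1-s)\sum_{x,y}\frac{m_{x,y}}{1-s+sr_{x,y}}\Big]+\mc O(\epsilon^2),
\end{equation}
where $h$ is affine, $x$ ranges over the transitions out of $a$, and
\[
m_{x,y}=q(a,x)L_y(a)\,\dot r_{x,y}^{\,2}/r_{x,y}\ge0 .
\]

\paragraph{Linear independence}
Let $(Q_k,a_k)$ be finitely many pairwise non-isomorphic pairs, with each $Q_k$ full and irreducible.
We claim that the functions $\tree\mapsto I_\tree(Q_k,a_k)$ are linearly independent.
Suppose instead that $\sum_kc_kI_\tree(Q_k,a_k)=0$ for all $\tree$.
We may assume that all $c_k$ are nonzero and that $Q_1$ has the most states.

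Apply this relation to $\tree_{\epsilon,s}$ and take the coefficient of $\epsilon$ in \eqref{eq:expand}.
Letting $s\to0$ and $s\to1$ shows that the combined affine part is zero.
With $z=(1-s)/s$, we obtain the identity of rational functions
\[
\sum_kc_k\sum_{x,y}\frac{m^{(k)}_{x,y}}{z+r^{(k)}_{x,y}}=0 .
\]
Fix a transition $(a_1,x)$ of $Q_1$, a shape, and a pattern $y$ containing all states of $Q_1$.
At any edge lengths where $\dot r^{(1)}_{x,y}\ne0$, the sum for $k=1$ has a pole at $-r^{(1)}_{x,y}$, because its numerators are all nonnegative.
This must also be a pole for some $k\ne1$.
Hence
\[
\dot r^{(1)}_{x,y}\prod_{k\ne1}\prod_{x',y'}\big(r^{(1)}_{x,y}-r^{(k)}_{x',y'}\big)=0\qquad\text{for all edge lengths}.
\]
One of these analytic factors vanishes identically, and by \eqref{eq:nondeg} it is not the first.
Lemma \ref{lem:ramsey} now gives $(Q_1,a_1)\cong(Q_k,a_k)$ for some $k\ne1$, a contradiction.

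To finish, decompose $Q$ and $Q'$ by Lemma \ref{lem:product}.
The information of a product is the sum of the informations of its factors.
By linear independence, $(Q,a)$ and $(Q',a')$ have the same factors with the same root states, up to isomorphism and counted with multiplicity.
So $(Q,a)\cong(Q',a')$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

\paragraph{Upper bound}
Applying an automorphism of $Q$ to all leaves preserves $P_{\tree,\mu}$ for every $\mu$.
If the automorphism maps $a$ to $b$, it also carries the law of $\Y$ given $\rho=a$ to its law given $\rho=b$.
This proves the independence statement, as in \citet[Lemma 2]{ho2020}.
We may therefore compute variances given $\rho=o$, for a fixed state $o$.

For each $z\in S$, choose an automorphism $\phi_z$ with $\phi_z(o)=z$.
Let $Z_e$ be independent with laws $\Pm_{t_e}(o,\cdot)$.
Let $\psi$ be the identity at the root, and set $\psi_v=\psi_u\circ\phi_{Z_e}$ along each edge $e=(u,v)$.
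Then $(\psi_v(o))_v$ has the law of the trait.
Replacing $Z_e$ by an independent copy changes its value with probability at most $C\min\{1,t_e\}$.
The effect of a change is to apply one automorphism to all leaves below $e$.

Splitting the likelihood at $e$ gives
\[
P_{\tree,\mu}(\Y)=\sum_{w,w'}F(w)\,\Pm_{\mu t_e}(w,w')\,G(w'),
\]
where $G\ge0$ depends on the leaves below $e$ and $F\ge0$ on the others.
The change leaves $F$ alone and permutes the entries of $G$.
By Lemma \ref{lem:reg}(i), the likelihood lies between $c\min\{1,t_e\}^K$ and $1$ times $(\sum F)(\sum G)$, both before and after the change.
The Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013} yields
\[
\var\ell_{\tree,\mu}\le C\sum_e\min\{1,t_e\}\big(1+\log^+(1/t_e)\big)^2\le Cn .
\]
Using this at $\mu$ and at $1$ proves (a).

\paragraph{A tree whose information depends on the root}
Now let $Q$ be non-transitive.
By Theorem \ref{thm:rigid} and Lemma \ref{lem:ultra}, there is an ultrametric phylogeny $\B$ for which $I_\B(a)$ is not constant in $a$.
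Let $H$ be its height, and let $\nu_{b,\mu}$ be the law of its leaves at rate $\mu$ given root state $b$.
We have
\begin{equation}
\label{eq:ident}
\nu_{b,\mu}=\nu_{b',\mu'}\quad\text{only if}\quad(b,\mu)=(b',\mu').
\end{equation}
Indeed, if $\mu\le\mu'$, the law of one leaf and the invertibility of $\Pm_{\mu H}$ give $\Pm_{(\mu'-\mu)H}(b',b)=1$.

Put $D_\mu(a)=\min_b\mathrm{KL}(\nu_{a,1}\|\nu_{b,\mu})$.
For $\mu$ near $1$, the minimum is attained at $b=a$ by \eqref{eq:ident}, so
\[
D_\mu(a)=\tfrac12I_\B(a)(\mu-1)^2+\mc O(|\mu-1|^3).
\]
Thus $D_\mu$ is not constant when $0<|\mu-1|<\delta$, for some $\delta>0$.
Fix such a $\mu$.
Write $g_\tree(a)=\Ef_aR_{\tree,\mu}$ and $\osc g=\max g-\min g$.

Let $\tree$ consist of $M$ copies of $\B$ glued at their roots, with data $\Y_1,\dots,\Y_M$.
Then $\ell_{\tree,\mu}=\max_b\sum_i\log\nu_{b,\mu}(\Y_i)+\mc O(1)$, and likewise at rate $1$.
The law of large numbers and bounded convergence give $g_\tree(a)/M\to D_\mu(a)$.
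Resolve the root by very short edges, and adjust the pendant edges to keep the tree ultrametric.
By continuity, we obtain ultrametric phylogenies $\tree_0$ with $\osc g_{\tree_0}$ as large as we wish.

\paragraph{Doubling}
Form $\tree_{h+1}$ by joining two copies of $\tree_h$ to a new root with edges of length $\epsilon_h\le1/2$.
By Lemma \ref{lem:reg}(i), at any rate in $[\ul\mu,\ol\mu]$, the joint law of the two children of the root has a density between $c\epsilon_h^{2K}$ and $C$ with respect to $\pi\otimes\pi$.
So the log-likelihood of $\tree_{h+1}$ is within $C\log(1/\epsilon_h)$ of the sum of those of the two copies; compare \citet[Lemma 3]{ho2020}.
Taking expectations given the root,
\[
\|g_{\tree_{h+1}}-2\Pm_{\epsilon_h}g_{\tree_h}\|_\infty\le C\log(1/\epsilon_h).
\]
Let $\ol q=\max_a|q(a,a)|$ and $\omega_h=\osc g_{\tree_h}$.
Since $\|\Pm_\epsilon g-g\|_\infty\le\ol q\epsilon\osc g$, we have
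\begin{equation}
\label{eq:rec}
\omega_{h+1}\ge2(1-2\ol q\epsilon_h)\,\omega_h-C\log(1/\epsilon_h),
\end{equation}
where $C$ does not depend on $\tree_0$.

Choose $\epsilon_h=\epsilon2^{-h}$ with $\epsilon=\min\{1/2,1/(8\ol q)\}$, so that $\prod_h(1-2\ol q\epsilon_h)\ge1/2$.
If $\omega_0$ is large enough, then for all $h$,
\[
2^{-h}\omega_h\ge\frac{\omega_0}2-C\sum_{j\ge0}2^{-j-1}\log(2^j/\epsilon)\ge1 .
\]
The number of leaves of $\tree_h$ is a fixed multiple of $2^h$, so
\begin{equation}
\label{eq:var}
\var R_{\tree_h,\mu}\ge\var g_{\tree_h}(\rho)\ge\tfrac12\,\omega_h^2\min_a\pi(a)
\end{equation}
is at least $cn^2$.
Together with $|R_{\tree_h,\mu}|\le Cn$, this also gives the bound on the probability.

Finally, $\tree_h$ consists of $2^h$ copies of $\tree_0$ and, for each $j<h$, of $2^{h-j}$ edges of length $\epsilon2^{-j}$.
Hence Assumption \ref{as:length} holds with $\gamma=1$.
Choosing the same cherry in every copy of $\tree_0$ verifies Assumption \ref{as:pairs}.
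\qed

\section{Applications}
\label{sec:app}

The trees just constructed have short edges near the root.
Excluding short edges does not restore any exponent below $2$.

\begin{thm}[Trees with bounded edges]
\label{thm:bounded}
Let $Q$ be irreducible and not transitive, and let $\mu$ be as in Theorem \ref{thm:main}(b).
For every $\alpha<2$ there is a sequence of ultrametric phylogenies, with edge lengths in a compact subset of $(0,\infty)$ that may depend on $\alpha$ and $\mu$, such that $\var R_{\tree,\mu}\ge cn^\alpha$.
\end{thm}

\begin{proof}
In the doubling construction, take $\epsilon_h=\epsilon$ so small that $\lambda=2(1-2\ol q\epsilon)>\max\{1,2^{\alpha/2}\}$.
For large enough $\omega_0$, inequality \eqref{eq:rec} gives
\[
\omega_h\ge\lambda^h\Big(\omega_0-\frac{C\log(1/\epsilon)}{\lambda-1}\Big)\ge\lambda^h .
\]
Now apply \eqref{eq:var}.
\end{proof}

We turn to the MLE.
Its consistency does not require concentration, and it holds at a faster rate than the $\sqrt{\log n}\,n^{-(2-\alpha)/6}$ of \citet{ho2020}.
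Asymptotic normality, however, fails on some trees for every non-transitive model.

\begin{thm}[Distribution of the MLE]
\label{thm:mle}
Let $Q$ be irreducible.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:pairs}, $\Pf(\sqrt n\,|\hat\mu-\mu^*|\ge u)\le Ce^{-cu^2}$ for all $u\ge0$.
\item[(b)] If $Q$ is not transitive, there is a sequence of ultrametric phylogenies, satisfying Assumption \ref{as:length} for every $\gamma\in(1,2)$ and Assumption \ref{as:pairs}, on which $\sqrt n(\hat\mu-\mu^*)$ converges in law to a mixture of centered normal distributions whose variances are not all equal.
In particular, the limit is not normal.
\end{enumerate}
\end{thm}

Part (a) follows the method of \citet[Section I.5]{ibragimov1981} and is proved in Appendix \ref{sec:proof}.
Mixed normal limits are familiar from other non-ergodic models \citep{basawa1983}.

\begin{proof}[Proof of (b)]
Take $\B$ as in Section \ref{sec:mainproof}.
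For $N$ a power of $2$, let $\B_N$ consist of a complete binary backbone with $N$ tips and all edges of length $N^{-3}$, with a copy of $\B$ rooted at each tip.
The sum in Assumption \ref{as:length} is $\mc O(n\log^2n)$, and one cherry from each copy gives Assumption \ref{as:pairs}.
All backbone nodes have the same state with probability $1-\mc O(N^{-2})$.
Hence, given $\rho=a$, the data $\Y_1,\dots,\Y_N$ of the copies are within $\mc O(N^{-2})$ in total variation of an independent sample from $\nu_{a,1}$.

Put $\Lambda_b(\mu)=\prod_i\nu_{b,\mu}(\Y_i)$.
Let $E_\mu(y)$ be the probability at rate $\mu$ that $\Y=y$ and the backbone is not constant.
Uniformly in $\mu$,
\[
P_{\B_N,\mu}(\Y)=(1-\mc O(N^{-2}))\sum_b\pi(b)\Lambda_b(\mu)+E_\mu(\Y).
\]
By Lemma \ref{lem:reg}(ii), $\sup_\mu E_\mu(y)\le C\sum_jE_{\mu_j}(y)$ for a grid $(\mu_j)$ of $\mc O(N)$ points with mesh $1/N$.
Therefore
\[
\Ef\Big[\frac{\sup_\mu E_\mu(\Y)}{P_{\B_N,1}(\Y)}\Big]\le C\sum_j\sum_yE_{\mu_j}(y)=\mc O(1/N).
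\]
From now on, condition on $\rho=a$.
By \eqref{eq:ident} and the uniform law of large numbers, $\sup_\mu\Lambda_b(\mu)/\Lambda_a(1)\to0$ in probability for $b\ne a$.
Combining these facts, we have uniformly in $\mu$
\[
P_{\B_N,\mu}(\Y)=(1+o(1))\,\pi(a)\Lambda_a(\mu)+o_P(1)\,\Lambda_a(1).
\]
It follows that $\log\Lambda_a(\hat\mu)\ge\max_\mu\log\Lambda_a(\mu)-o_P(1)$.

The family $\nu_{a,\mu}$ is smooth, positive and identifiable on a finite sample space.
Its information $I_\B(a)$ is positive, because row $a$ of $Q\Pm_H$ is nonzero.
In such a family, an estimator that maximizes the log-likelihood of an independent sample up to $o_P(1)$ is consistent and asymptotically normal with the inverse information as variance \citep[Theorems 5.7 and 5.23]{vaart1998}.
Removing the conditioning,
\begin{equation}
\label{eq:mixture}
\sqrt N(\hat\mu-\mu^*)\ \Rightarrow\ \sum_a\pi(a)\,\mc N\big(0,1/I_\B(a)\big).
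\end{equation}
The variances are not all equal, so the kurtosis of the limit exceeds $3$.
\end{proof}

Next, we consider estimators that treat separate parts of the tree as independent, in the spirit of the contrasts of \citet{felsenstein1985} and the squared contrasts of \citet{ho2020}.
Fix an ultrametric phylogeny $\B$, and consider phylogenies that contain $N\to\infty$ disjoint clades, each a copy of $\B$, with data $\Y_1,\dots,\Y_N$.
The \emph{clade estimator} $\tilde\mu$ is a maximizer of $\sum_i\log P_{\B,\mu}(\Y_i)$ over $[\ul\mu,\ol\mu]$.
It does not use the relationships between the clades.

\begin{thm}[Independent clades]
\label{thm:clade}
Let $Q$ be irreducible.
If $Q$ is transitive, then $\tilde\mu$ is consistent for every $\B$ and every such sequence.
If $Q$ is reversible and not transitive, then $\tilde\mu$ is inconsistent for some $\B$ and some ultrametric sequence satisfying Assumptions \ref{as:length} and \ref{as:pairs}.
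\end{thm}

\begin{proof}
Let $Q$ be transitive.
Given the states at the roots of the clades, the functions $\mu\mapsto\log P_{\B,\mu}(\Y_i)$ are independent, and by Theorem \ref{thm:main}(a) their laws do not depend on these states.
So $\tilde\mu$ behaves as the MLE from an independent sample of $P_{\B,1}$.
The rate is identifiable, since the joint law of two leaves at distance $d$ has determinant $e^{\mu d\operatorname{tr}Q}\prod_a\pi(a)$.
Consistency follows from the uniform law of large numbers.

For the second statement, we claim that a reversible $Q$ with $\beta_\tree\equiv0$ for all trees is transitive.
The factors in Lemma \ref{lem:product} are reversible.
Moreover, $\beta_\tree$ is the sum of their mean scores, which depend on separate coordinates and have stationary mean zero.
So each of these vanishes.
As a product of transitive matrices is transitive, we may assume that $Q$ is full.

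Attach two extra leaves to the root of a tree $\tree$, by edges of lengths $\epsilon s$ and $\epsilon(1-s)$, and compute the mean score given $\rho=a$.
Patterns in which both extra leaves have state $a$ contribute $\epsilon q(a,a)+\mc O(\epsilon^2)$, because $\sum_y\dot L_y(a)=0$.
For a transition $(a,x)$, the pattern $(a,x,y)$ has conditional probability $\epsilon(1-s)q(a,x)L_y(a)+\mc O(\epsilon^2)$.
By reversibility, its stationary probability at rate $\mu$ is
\[
\mu\epsilon\,\pi(a)q(a,x)\big[(1-s)L_{y,\mu}(a)+sL_{y,\mu}(x)\big]+\mc O(\epsilon^2).
\]
Its score is therefore $1+\dot L_y(a)/L_y(a)+s\dot r_{x,y}/(1-s+sr_{x,y})+\mc O(\epsilon)$.
For the pattern $(x,a,y)$, exchange $s$ and $1-s$.
All other patterns contribute $\mc O(\epsilon^2)$.
The rows of $Q$ sum to zero, so the vanishing of the coefficient of $\epsilon$ says that, with $z=(1-s)/s$,
\begin{equation}
\label{eq:beta}
\sum_{x,y}q(a,x)L_y(a)\,\dot r_{x,y}\Big[\frac1{z+r_{x,y}}+\frac{1/r_{x,y}}{z+1/r_{x,y}}\Big]=0 .
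\end{equation}

Fix a transition $(a,x)$, a shape, and a pattern $y$ containing all states.
By analyticity and \eqref{eq:nondeg}, we can choose edge lengths at which $\dot r_{x,y}\ne0$ and at which any two non-identical functions among the $r_{x',y'}^{\pm1}$ take different values.
Consider the pole of \eqref{eq:beta} at $z=-1/r_{x,y}$.
The second fractions that contribute to it have $r_{x',y'}\equiv r_{x,y}$, so their residues all have the sign of $\dot r_{x,y}$.
Some first fraction must cancel them.
Hence there are a transition $(a,x')$ and a pattern $y'$ with
\[
L_y(a)/L_y(x)\equiv L_{y'}(x')/L_{y'}(a).
\]
Apply Lemma \ref{lem:ramsey} to the transition $(x,a)$ and the family of triples $(Q,a,x')$.
It gives $(Q,x)\cong(Q,a)$.
This holds for every transition, which proves the claim.

If $Q$ is reversible and not transitive, the claim and Lemma \ref{lem:ultra} give an ultrametric phylogeny $\B$ and a state $a$ with $\beta_\B(a)\ne0$.
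Form $\B_N$ from this $\B$ as in the proof of Theorem \ref{thm:mle}(b).
Given $\rho=a$, the function $N^{-1}\sum_i\log P_{\B,\mu}(\Y_i)$ converges uniformly, in probability, to $\Ef_a\ell_{\B,\mu}$.
The limit has nonzero derivative at the interior point $\mu^*$, so it is not maximized there.
Thus $\tilde\mu$ avoids a fixed neighborhood of $\mu^*$ with probability at least $\pi(a)-o(1)$.
\end{proof}

Finally, the use of arbitrarily large trees in Section \ref{sec:main} cannot be avoided, because pairs, triples, or any bounded number of leaves may miss the lack of symmetry.

\begin{thm}[Small trees]
\label{thm:small}
For infinitely many $K$, there is a reversible non-transitive rate matrix on $K$ states, with off-diagonal entries in $\{1,2\}$, such that on every phylogeny with $n\le K/2000$ leaves, $I_\tree(a)$ is constant in $a$ and $\mu\mapsto\ell_{\tree,\mu}$ is independent of $\rho$.
\end{thm}

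\begin{proof}
By \citet[Theorem 4.1]{fuhlbruck2021}, for infinitely many $K$ there are $K$-vertex graphs $\Gamma'$ and $\Gamma$, the first vertex-transitive and the second not, which the $k$-dimensional Weisfeiler--Leman algorithm does not distinguish for $k=\lfloor K/1000\rfloor$.
By \citet{cai1992}, such graphs satisfy the same sentences of first-order logic with counting quantifiers and $k+1$ variables.
Let $q(u,v)$ be $2$ for adjacent vertices of $\Gamma$, and $1$ for other distinct vertices.
This matrix is reversible and not transitive.

Call a real function of tuples of vertices of $\Gamma$ \emph{definable} if each level set is defined by a formula of this logic.
Definable functions are closed under pointwise operations and under summing out a variable.
Those in a given set of variables form a finite-dimensional space, so they are closed under limits.
A definable function of one vertex is constant.
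Otherwise, a sentence of the form $\exists a\,\varphi(a)\wedge\exists a\,\neg\varphi(a)$ would hold in $\Gamma$ and fail in $\Gamma'$.

Using one spare variable, the entries of all powers of $Q$, and hence of $\Pm_t$, are definable.
A phylogeny has $2n-1\le k-1$ nodes, so $L_{y,\mu}(a)$, $\dot L_y(a)$ and $P_{\tree,\mu}(y)$ are definable functions of $(a,y)$.
Therefore $I_\tree(a)$ is constant.
For any finite list of rates $\mu_j$ and numbers $p_j$, so is
\[
a\mapsto\sum_yL_y(a)\prod_j1\{P_{\tree,\mu_j}(y)=p_j\}.
\]
This proves the independence.
\end{proof}

\section{Practical implication}
\label{sec:practice}

The equal-rates model on any number of states and the Kimura models are transitive.
An ordered character with at least three states is not, and neither is a model with unequal stationary frequencies.
For the latter models, the precision of the MLE can depend on the ancestral state, however many species are sampled.

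For example, take two states with $q(0,1)/q(1,0)=\kappa\ne1$, and let $\B$ be a cherry with both edges of length $t$.
Writing $\theta=e^{-(q(0,1)+q(1,0))t}$, the formula for the information of a Bernoulli variable gives
\[
\frac{I_\B(0)}{I_\B(1)}=\frac{\kappa(\kappa+\theta)}{1+\kappa\theta}.
\]
For $\kappa=4$ and $\theta=1/2$ the ratio is $6$.
By \eqref{eq:mixture}, the asymptotic variance of the MLE on $\B_N$ is then six times as large when the ancestor has state $1$ as when it has state $0$.
No standard error computed from the tree and the rate alone is correct in both cases.

\section{Discussion}

We have shown that the sub-quadratic variance bound of \citet{ho2020} extends to an irreducible finite-state model exactly when that model is transitive, and that in this case the variance is at most linear.
Among reversible models, the same condition decides whether the clade estimator is always consistent.
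The full MLE converges at rate $n^{-1/2}$ under Assumption \ref{as:pairs} for all irreducible models.

Several questions remain.
Our examples are built for the given rate matrix, and we have not determined the order of the variance for non-transitive models on Yule trees or coalescent point process trees.
We have not proved a converse to Theorem \ref{thm:mle}(b), that is, asymptotic normality for every transitive model under Assumptions \ref{as:length} and \ref{as:pairs}.
We also do not know whether reversibility can be dropped from Theorem \ref{thm:clade}, or whether trees with $\mc O(K)$ leaves always suffice in Theorem \ref{thm:rigid}.

\appendix

\section{Proofs}
\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:reg}}

Each function $t\mapsto\Pm_t(a,b)$ is analytic, is positive for $t>0$, and vanishes at $0$ to order at most $K-1$.
As $t\to\infty$, it tends to $\pi(b)$ and its derivative decays exponentially.
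This gives (i), and shows that $|\partial_\mu\log\Pm_{\mu t}(a,b)|\le C$ uniformly in $t>0$.
The score of a complete assignment of states is a sum of $m$ such terms.
The logarithmic derivative of $\Pf_\mu(F)$ is a weighted average of these scores, which gives (ii).
When the edges are listed from the root downward, the $m$ terms are martingale differences, so the complete score has second moment at most $Cm$.
Its conditional expectation given $\Y$ is $\partial_\mu\ell_{\tree,\mu}$, which gives (iii).

\subsection{Proof of Lemma \ref{lem:ultra}}

Attaching a leaf to the root by a very long edge changes $I_\tree$ and $\beta_\tree$ arbitrarily little.
So we may assume that the root has at least two children.
Fix $H$ larger than the depth $d_i$ of every leaf $i$.
Form an ultrametric tree $\tree^M$ by attaching to each leaf $i$ a group of $M$ new leaves, with edges of length $H-d_i$.
Let $Z$ be the states at the old leaves and $\Y$ those at the new ones.
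The rows of $\Pm_{H-d_i}$ are distinct, so the empirical frequencies in the groups give an estimate $\hat Z(\Y)$ with $\Pf(\hat Z\ne Z)\le Ce^{-cM}$.

Let $U(Z,\Y)$ be the score of the pair $(Z,\Y)$, either in the model with a given root state or in the stationary model.
In each model, the score of $\Y$ is $\Ef[U\mid\Y]$, and $|U|\le CM$ by Lemma \ref{lem:reg}.
Since conditional expectation is the best predictor in mean square,
\[
\Ef\big[(U-\Ef[U\mid\Y])^2\big]\le\Ef\big[(U(Z,\Y)-U(\hat Z,\Y))^2\big]\le CM^2e^{-cM}\to0 .
\]
Given $\rho=a$, the information of $(Z,\Y)$ is $I_\tree(a)+MJ(a)$, where $J(a)$ does not depend on $M$.
The stationary score of $(Z,\Y)$ has mean $\beta_\tree(a)$ given $\rho=a$, because the terms from the new edges have mean zero given $(\rho,Z)$.
Therefore
\[
I_{\tree^M}(a)=I_\tree(a)+MJ(a)+o(1),\qquad\beta_{\tree^M}(a)=\beta_\tree(a)+o(1).
\]
Whether or not $J(a)=J(b)$, the assumed inequality holds on $\tree^M$ for large $M$.
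Finally, suppress nodes with one child, resolve multifurcations by very short edges, and adjust the pendant edges to keep the tree ultrametric.
By continuity the inequality persists.

\subsection{Proof of Theorem \ref{thm:mle}(a)}

We first construct a test between two rates $\mu_1<\mu_2=\mu_1+\Delta$ in $[\ul\mu,\ol\mu]$.
Consider a path from Assumption \ref{as:pairs}, with leaves $i,j$ at distances $s,t$ from their most recent common ancestor $v$.
Define
\[
\chi=\sum_{w\ne w'}\Pm_{\mu_1s}^{-1}(Y_i,w)\,\Pm_{\mu_1t}^{-1}(Y_j,w').
\]
Then $|\chi|\le C$.
At a rate $\mu\ge\mu_1$, its mean given state $a$ at $v$ is
\[
\sum_{w\ne w'}\Pm_{(\mu-\mu_1)s}(a,w)\,\Pm_{(\mu-\mu_1)t}(a,w').
\]
This is $0$ at $\mu_1$.
At $\mu_2$, it is the probability that two independent chains started at $a$, and run for times $\Delta s$ and $\Delta t$, end in different states.
That probability is at least $c\Delta$, since the longer chain may jump exactly once and the other not at all.

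List the paths in order of nondecreasing depth of $v$.
No earlier path has a leaf below $v$, since it would then pass through $v$.
By the Markov property, the conditional mean of each $\chi$ given the earlier ones is $0$ under $\mu_1$, and at least $c\Delta$ under $\mu_2$.
By the Azuma--Hoeffding inequality, thresholding their sum gives a test whose two error probabilities are at most $e^{-cn\Delta^2}$.
Applying the Cauchy--Schwarz inequality on the rejection region and on its complement,
\[
\sum_y\sqrt{P_{\tree,\mu_1}(y)P_{\tree,\mu_2}(y)}\le2e^{-cn\Delta^2}.
\]

For $1+u/\sqrt n\in[\ul\mu,\ol\mu]$, let $X(u)=\big(P_{\tree,1+u/\sqrt n}(\Y)/P_{\tree,1}(\Y)\big)^{1/2}$.
The last bound gives $\Ef X(u)\le2e^{-cu^2}$, and Lemma \ref{lem:reg}(iii) gives $\Ef[X'(u)^2]\le C$.
For an integer $k\ge0$, divide the admissible part of $\{k\le|u|\le k+1\}$ into $\mc O(1/\eta)$ intervals of length at most $\eta=e^{-ck^2/2}$.
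On such an interval $A$, with an endpoint $u_0$,
\[
\Pf\Big(\sup_AX\ge1\Big)\le\Pf\big(X(u_0)\ge\tfrac12\big)+\Pf\Big(\int_A|X'|\ge\tfrac12\Big)\le4e^{-ck^2}+4C\eta^2 .
\]
The sum over the intervals is at most $Ce^{-ck^2/2}$.
Since $X(\sqrt n(\hat\mu-1))\ge1$, summing over $k\ge\lfloor u\rfloor$ proves the result.

\begin{thebibliography}{99}

\bibitem[An\'e et~al.(2017)]{ane2017}
An\'e, C., L.~S.~T. Ho, and S.~Roch (2017).
Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree.
\emph{J. Math. Biol.} 74, 355--385.

\bibitem[Basawa and Scott(1983)]{basawa1983}
Basawa, I.~V. and D.~J. Scott (1983).
\emph{Asymptotic Optimal Inference for Non-ergodic Models}. Springer.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., G.~Lugosi, and P.~Massart (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cai et~al.(1992)]{cai1992}
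Cai, J.-Y., M.~F\"urer, and N.~Immerman (1992).
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica} 12, 389--410.

\bibitem[Chang(1996)]{chang1996}
Chang, J.~T. (1996).
Full reconstruction of Markov models on evolutionary trees: identifiability and consistency.
\emph{Math. Biosci.} 137, 51--73.

\bibitem[Dvo\v{r}\'ak(2010)]{dvorak2010}
Dvo\v{r}\'ak, Z. (2010).
On recognizing graphs by numbers of homomorphisms.
\emph{J. Graph Theory} 64, 330--342.

\bibitem[Evans et~al.(2000)]{evans2000}
Evans, W., C.~Kenyon, Y.~Peres, and L.~J. Schulman (2000).
Broadcasting on trees and the Ising model.
\emph{Ann. Appl. Probab.} 10, 410--433.

\bibitem[Fan and Roch(2018)]{fan2018}
Fan, W.-T.~L. and S.~Roch (2018).
Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees.
\emph{Electron. J. Probab.} 23. arXiv:1707.05702.

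\bibitem[Felsenstein(1985)]{felsenstein1985}
Felsenstein, J. (1985).
Phylogenies and the comparative method.
\emph{Am. Nat.} 125, 1--15.

\bibitem[Fuhlbr\"uck et~al.(2021)]{fuhlbruck2021}
Fuhlbr\"uck, F., J.~K\"obler, I.~Ponomarenko, and O.~Verbitsky (2021).
The Weisfeiler--Leman algorithm and recognition of graph properties.
\emph{Theoret. Comput. Sci.} 895. arXiv:2005.08887 (theorem numbering as on arXiv).

\bibitem[Ho et~al.(2020)]{ho2020}
Ho, L.~S.~T., V.~Dinh, F.~A. Matsen IV, and M.~A. Suchard (2020).
On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model.
\emph{J. Math. Biol.} 80. arXiv:1903.03919.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981}
Ibragimov, I.~A. and R.~Z. Has'minskii (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Kesten and Stigum(1966)]{kesten1966}
Kesten, H. and B.~P. Stigum (1966).
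Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\emph{Ann. Math. Statist.} 37, 1463--1481.

\bibitem[Kr\"uhner and Larsson(2018)]{kruhner2018}
Kr\"uhner, P. and M.~Larsson (2018).
Affine processes with compact state space.
\emph{Electron. J. Probab.} 23. arXiv:1706.07579.

\bibitem[Lewis(2001)]{lewis2001}
Lewis, P.~O. (2001).
A likelihood approach to estimating phylogeny from discrete morphological character data.
\emph{Syst. Biol.} 50, 913--925.

\bibitem[Lov\'asz(1967)]{lovasz1967}
Lov\'asz, L. (1967).
Operations with structures.
\emph{Acta Math. Acad. Sci. Hungar.} 18, 321--328.

\bibitem[Mossel and Roch(2012)]{mossel2012}
Mossel, E. and S.~Roch (2012).
Phylogenetic mixtures: concentration of measure in the large-tree limit.
\emph{Ann. Appl. Probab.} 22. arXiv:1108.3112.

\bibitem[Mossel and Roch(2013)]{mossel2013}
Mossel, E. and S.~Roch (2013).
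Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies.
\emph{J. Math. Biol.} 67. arXiv:1108.0129.

\bibitem[Pagel(1994)]{pagel1994}
Pagel, M. (1994).
Detecting correlated evolution on phylogenies: a general method for the comparative analysis of discrete characters.
\emph{Proc. R. Soc. Lond. B} 255, 37--45.

\bibitem[Shriver(2019)]{shriver2019}
Shriver, C. (2019).
Concentration of broadcast models on trees. arXiv:1908.08121.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Weibel(2024)]{weibel2024}
Weibel, J. (2024).
Asymptotic properties of the maximum likelihood estimator for hidden Markov models indexed by binary trees. arXiv:2409.06295.

\end{thebibliography}

\end{document}
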